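# Multi-armed Bandits with a Common Deadline

Claude

*Autonomous unpublished manuscript*

SUMMARY

Independent Markov projects are operated one at a time, for $T$ steps in all. It is shown that, unless P = NP, there is a fixed relative accuracy to which the maximal expected reward cannot be computed in time polynomial in $T$ and the size of the projects. The projects have no internal controls. They may be taken to be single interruptible jobs of random length, or else identical chains with a common initial state. The same conclusion holds for the maximal probability of a success by the deadline, and for Bayesian selection with a fixed number of observations. The constant obtained is very small, and running rewards which form martingales are not covered.

*Keywords*: BANDIT PROCESSES; FINITE HORIZON; GITTINS INDEX; HARDNESS OF APPROXIMATION; STOCHASTIC SCHEDULING; BAYESIAN SELECTION

## 1. INTRODUCTION

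A bandit problem consists of $N$ independent projects, each a Markov chain which moves and pays only when it is operated. One project is operated at each step. Under geometric discounting the index rule of Gittins and Jones (1974) is optimal, so that the problem can be solved one project at a time.

Whittle (1980) gave the solution a closed form, and showed that it survives the imposition of a separate horizon $s_i$ on each project. Suppose that one may retire with reward $M$, and let $\phi_i$ be the maximal reward when project $i$ alone is available. Then the maximal reward from all the projects is

$$F(x,s,M)=K-\int_M^K\prod_i\frac{\partial\phi_i(x_i,s_i,w)}{\partial w}\,dw, \tag{1}$$

where $K$ is an upper bound on total reward.

The horizon met in practice is more often a common one: there are $T$ steps in all, to be shared among the projects. Index rules are then no longer optimal. One might nevertheless hope that some elaboration of (1) would give the answer to any prescribed accuracy in polynomial time, since the projects interact only through a single number, the time remaining. A family of such algorithms, one for each accuracy, is called an *approximation scheme*.

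The literature gives some encouragement to this hope. Gupta, Krishnaswamy, Molinaro and Ravi (2011) showed that a fixed fraction of the maximal reward can be earned in polynomial time, and Ma (2018) brought the fraction arbitrarily close to $4/27$. Guha and Munagala (2007) had obtained a constant factor for Bayesian selection, or "budgeted learning". Approximation schemes exist for jobs which cannot be resumed once left, if the deadline may be exceeded by a small fraction (Bhalgat, Goel and Khanna, 2011; Li and Yuan, 2013).

The negative results known to me concern either exact optimization or richer models. Madani, Lizotte and Greiner (2004) proved that exact Bayesian selection is NP-hard, and Dean, Goemans and Vondrák (2008) that certain exact questions on stochastic knapsacks are PSPACE-hard. Exact hardness is compatible with an approximation scheme: Fu, Li and Liu (2023) establish both for one simple superprocess. The theorem of Papadimitriou and Tsitsiklis (1999) concerns restless projects, which move when they are not operated.

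In this paper I show that, unless P = NP, the bandit problem with a common deadline has no approximation scheme. It can thus be approximated within some constant factor, but not within every one. Theorem 1 proves this for the simplest projects of all: jobs of random length, with a payment depending on the length, which may be interrupted and resumed. Theorem 2 proves it for identical projects. Theorem 3 deals with the probability of a success and with Bayesian selection.

The obstacle to such a result is that a project accepts no instructions, and that work done on it costs nothing but time. There is no evident way to make a policy record a decision, as a reduction usually requires.

The proof overcomes this in two steps. First, the deadline is made to recognize whether two jobs carry the same label, out of a large set of labels. Second, useful jobs are made scarce, so that a policy must search for a matching pair. It searches best by first finding a few jobs which between them could match many others, and this is a combinatorial problem.

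The testing of an equality by two opposite inequalities is a familiar device. The use of events so rare that their contributions add is taken from Papadimitriou, Pollner, Saberi and Wajc (2021), who obtained a fixed gap for an online matching problem with a prescribed order of arrivals.

## 2. PRELIMINARIES

An instance lists, for each project $i$, a finite state space, an initial state, a transition matrix and non-negative expected rewards $R_i(x_i)$, all numbers being rational. It also gives the deadline $T$. Let $Y$ be the total reward from at most $T$ operations, and let

$$V=\max E(Y)$$

be its maximal expectation over all policies. Since rewards are non-negative, it makes no difference whether exactly $T$ operations are required. The maximum is attained by a deterministic policy, so in proving upper bounds we need consider no others. "Polynomial time" always allows a polynomial dependence on $T$ itself.

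A *job* is a project with a random length and a payment, determined by the length, which is received on completion. Until then one knows only how much work the job has had. Its state is that amount of work, or "finished".

We may think of the lengths as drawn in advance. Under a deterministic policy, the event that a given history occurs is an intersection of events concerning the separate jobs. Hence, given the history, the jobs are still independent, and each has its initial law conditioned only on what has been seen of that job. We shall use this fact without further mention.

Write $\alpha(G)$ for the largest size of an independent set in a graph $G$. The one deep result we need is due to Alon, Feige, Wigderson and Zuckerman (1995), and rests on the PCP theorem of Arora *et al.* (1998).

*Lemma 1.* There is an integer $d\geqslant2$ for which the following problem is NP-hard. Given a graph $G$ of maximal degree at most $d$ and a positive integer $k$, distinguish the case $\alpha(G)\geqslant k$ from the case $\alpha(G)\leqslant k/24$.

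Fix this $d$. Replace $G$ by $1920d^3$ disjoint copies of itself, and put $j=320d^3k$. If the new graph has $n$ vertices and independence number $\alpha$, the cases to be distinguished become

$$\alpha\geqslant6j\qquad\text{and}\qquad\alpha\leqslant j/4,\qquad\text{where } j\geqslant320d^3. \tag{2}$$

We may assume that $n\leqslant dj$. Otherwise the elementary bound $\alpha\geqslant n/(d+1)$ already excludes the second case.

Now adjoin loose edges, each meeting just one vertex, until every vertex meets exactly $d$ edges. Number all the edges $1,2,\ldots,\ell$. Then

$$\ell\leqslant dn\leqslant d^2j. \tag{3}$$

## 3. A FAMILY OF JOBS, AND A POLICY

Let $m$ be a positive integer. The value $m=1$ will suffice until Section 5. Define

$$\theta=\frac1{400d^4},\qquad p=\frac{\theta}{dmj},$$

$$B=(8d-3)mj,\qquad\Delta=B+1,\qquad L=3\ell\Delta,\qquad T=9L+B. \tag{4}$$

Thus $T<10L$. There are $m$ independent jobs of each of the following $n+\ell+1$ kinds.

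**Vertex jobs**, one kind for each vertex. The job has an *opening part* of $d-1$ steps. With probability $1-1/(4m)$ it then ends and pays nothing. Otherwise it is *live*, and has a *main part* on whose completion it pays 4. A live job has a hidden *label* $a$, uniform on the $d$ edges at its vertex. Independently of the label it is *short* or *long*, with equal probabilities, and its main part accordingly has length

$$6L+a\Delta\qquad\text{or}\qquad8L-a\Delta.$$

**Edge jobs**, one kind for each edge $b$. The opening part has 4 steps. With probability $1-p$ the job then ends and pays nothing. Otherwise it is live, and pays 2 on completion. It is short or long with equal probabilities, and its main part accordingly has length

$$L+b\Delta\qquad\text{or}\qquad3L-b\Delta.$$

**Standard jobs.** These have length $9L$ and pay 5.

We say that a job is *opened* at the step which completes its opening part. One then learns whether it is live, and nothing else.

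No job pays at a rate exceeding 2 per $L$ steps. Hence, under any policy and with any numbers of jobs of these kinds,

$$Y<20. \tag{5}$$

The first lemma shows how the deadline recognizes a match.

*Lemma 2.* Take a live vertex job with label $a$ and a live job of edge $b$, and consider the four equally likely values of the combined length of their main parts. If $a\neq b$, two values are less than $9L$ and two exceed $T$. If $a=b$, one is less than $9L$, two equal $9L$ and one exceeds $T$.

*Proof.* The values are as follows.

| | Edge job short | Edge job long |
|---|---|---|
| Vertex job short | $7L+(a+b)\Delta$ | $9L+(a-b)\Delta$ |
| Vertex job long | $9L+(b-a)\Delta$ | $11L-(a+b)\Delta$ |

The assertions follow because $(a+b)\Delta\leqslant2L/3$, $\Delta>B$ and $T<10L$. ■

Suppose that at most $B$ steps have been used, and that one runs such a vertex job to completion and then turns to the edge job. If the edge does not meet the vertex, the expected reward is $4+2\cdot\frac12=5$, the same as from a standard job. If it does, then $a=b$ with probability $1/d$, and the expected reward is

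$$4+2\left(\frac12+\frac1{4d}\right)=5+\frac1{2d}. \tag{6}$$

There are therefore $B$ steps in which to search for an incident pair of live jobs. A large independent set makes the search efficient.

*Lemma 3.* If $\alpha\geqslant6j$ then

$$V\geqslant5+\frac{\theta}{2d}\left(1-\frac1{10d}\right). \tag{7}$$

*Proof.* Take the vertices of an independent set of size $6j$ in order. Open the jobs of the current vertex one at a time, and pass to the next vertex when a live job is found or all $m$ have been opened. Stop when $j$ live jobs have been found, or after

$$h=\lfloor4mj+mj/d\rfloor$$

openings. The vertices cannot run out. Indeed, before any opening, fewer than $j$ have been left because a live job was found, and fewer than $h/m\leqslant5j$ because their jobs were exhausted.

The openings are independent trials with success probability $1/(4m)$. The number of such trials needed for $j$ successes has mean $4mj$ and variance at most $16m^2j$. By Chebyshev's inequality and (2), it exceeds $h$ with probability at most

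$$16d^2/j\leqslant1/(20d).$$

If $j$ live jobs are found, their vertices meet $dj$ distinct edges, by independence of the set. Open all $dmj$ jobs of these edges. At least one is live with probability

$$1-(1-p)^{dmj}\geqslant\theta(1-\theta/2)\geqslant\theta\left(1-\frac1{20d}\right).$$

In every case the number of steps used so far is at most

$$(d-1)h+4dmj\leqslant(4d-4)mj+mj+4dmj=B.$$

If a live edge job has been found, run the live vertex job found at an end of its edge, and then the edge job. The expected reward is (6). Otherwise run a standard job and receive 5. The first alternative has probability at least $\theta\{1-1/(10d)\}$, whence (7). ■

## 4. ARBITRARY POLICIES, AND THE MAIN THEOREM

An arbitrary policy may mix the search with work on main parts, abandon jobs half done, or use the length of one job in choosing the next. We show first that the chance of a timely match is limited by $\alpha$, and then that almost nothing is to be gained without one.

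Call an opening *early* if the opening parts completed so far, including this one, have total length at most $B$. Whether an opening is early is settled before its outcome is seen, and every opening which precedes an early one is early.

Call an edge *supported* if one of its ends has a live job, opened or not. Call it *covered* once such a job has been opened. Let $Q$ be the event that some live edge job is opened early and its edge is supported.

*Lemma 4.* Under any policy

$$P(Q)\leqslant p\left(\frac B8+\frac{m\alpha}2\right). \tag{8}$$

*Proof.* Let $n_V$ be the number of vertex jobs opened early, and $n_S$ the number of these which are live. Let $n_E$ be the number of edge jobs opened early, and $n_C$ the number of these whose edge is covered at the time of opening. Then

$$(d-1)n_V+4n_E\leqslant B,\qquad E(n_S)=\frac{E(n_V)}{4m}. \tag{9}$$

Suppose that an edge job is about to be opened early. Given the history, it is live with probability $p$, independently of the vertex jobs. If its edge is not covered, the edge is supported with conditional probability at most $2m/(4m)=\frac12$. Summing over these openings, we obtain

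$$P(Q)\leqslant\tfrac12p\,E(n_E+n_C). \tag{10}$$

Each of the $n_S$ successful openings covers at most $d$ new edges. Those which cover exactly $d$ new edges occur at distinct vertices, no two of them adjacent, so there are at most $\alpha$ of them. Early openings therefore cover at most $(d-1)n_S+\alpha$ edges. Each edge has $m$ jobs, so

$$n_C\leqslant m\{(d-1)n_S+\alpha\}.$$

It follows from (9) that

$$E(n_E+n_C)\leqslant E(n_E)+\tfrac14(d-1)E(n_V)+m\alpha\leqslant\tfrac14B+m\alpha,$$

and substitution in (10) gives (8). ■

*Lemma 5.* Under any policy

$$E(Y)\leqslant5+\frac{P(Q)}{2d}+10\theta^2d^2. \tag{11}$$

*Proof.* Let $\nu$ be the number of live edge jobs, opened or not. By (3) its mean is

$$\mu=pm\ell\leqslant\theta d<\tfrac12,$$

and $P(\nu\geqslant2)\leqslant\mu^2/2$. Put $Y'=Y$ if $\nu\leqslant1$, and $Y'=0$ otherwise. In view of (5) it is enough to prove that

$$E(Y')\leqslant5+P(Q)/(2d). \tag{12}$$

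Say that a live vertex job *matures* at step $5L$ of its main part, and a live job of edge $b$ at step $L+b\Delta$ of its main part. Before that step nothing has been learnt of the length of the main part, and the job cannot have paid. Since $T<10L$, at most one vertex job can mature. For the same reason, if any job matures then no standard job can be completed, either before or afterwards.

Condition on which vertex jobs are live. Condition also on the history just before the first step at which a job matures, or on the whole history if there is no such step. There are four cases.

(a) *No job matures.* Only a standard job can pay, and there is time for only one. So $Y'\leqslant5$.

(b) *A vertex job matures first, and no live edge job has yet been opened.* The conditional probability that $\nu\geqslant1$ is at most $\mu$. We have $Y'\leqslant4$ if $\nu=0$, and $Y'\leqslant6$ in any event. The conditional mean is thus at most $4+2\mu\leqslant5$.

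In each of the remaining cases we single out one live edge job, of edge $b$ say. Let $I=1$ if this job was opened early and $b$ is supported, and $I=0$ otherwise. The conditioning determines $I$, and $I=1$ implies $Q$.

Note that if a live vertex job has label $a=b$ then $b$ is supported. If $I=0$ as well, the opening was not early, so more than $B$ steps have gone on opening parts. The two main parts cannot then both be completed if their combined length is $9L$.

(c) *A vertex job matures first, and a live edge job has already been opened.* Single out the first such edge job. When $\nu\leqslant1$ only these two jobs can pay. So $Y'\leqslant6$ if both are completed, and $Y'\leqslant4$ otherwise.

Their main parts still have their initial laws. By Lemma 2, the probability that there is room for both, given the label $a$, is at most $\frac34$ if $a=b$ and $I=1$, and at most $\frac12$ otherwise. Since $a=b$ has probability at most $1/d$, the conditional mean of $Y'$ is at most $5+I/(2d)$.

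(d) *An edge job matures first.* Single out this job. With probability $\frac12$ it is short, and then $Y'\leqslant6$.

Suppose that it is long. If no vertex job matures later, then $Y'\leqslant2$. If one does, condition further on the history just before it matures. Its label $a$, and whether it is short or long, still have their initial law. We now use the table in Lemma 2.

* If $a<b$, then $Y'\leqslant6$ when the vertex job is short. When it is long it cannot be completed, because $L+b\Delta$ steps have already gone on the edge job, and so $Y'\leqslant2$. The mean is at most 4.
* If $a>b$, or if $a=b$ and $I=0$, the two jobs cannot both be completed, and $Y'\leqslant4$.
* If $a=b$ and $I=1$, then $Y'\leqslant6$ when the vertex job is short and $Y'\leqslant4$ when it is long. The mean is at most 5.

Given that the edge job is long, the mean of $Y'$ is therefore at most $4+I/d$. The conditional mean in case (d) is at most

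$$\tfrac12\cdot6+\tfrac12\left(4+\frac Id\right)=5+\frac I{2d}.$$

Averaging over the four cases gives (12). ■

Define the absolute constants

$$v=5+\frac{\theta}{2d}\left(1-\frac1{5d}\right),\qquad\gamma=\frac{\theta}{20d^2},\qquad\epsilon=\frac{\gamma}{12}. \tag{13}$$

*Theorem 1.* For the bandit problem with a common deadline it is NP-hard to distinguish the case $V\leqslant v$ from the case $V\geqslant v+\gamma$. This is so even if every project is an interruptible job with payments in $\{0,2,4,5\}$. Consequently:

(i) unless P = NP, no polynomial-time algorithm estimates $V$ to within $\epsilon V$ on every instance;

(ii) unless NP $\subseteq$ BPP, no algorithm, randomized or not, which takes polynomial time over each decision earns an expected reward of at least $(1-\epsilon)V$ on every instance.

*Proof.* With $m=1$ the instance of Section 3 has $n+\ell+1$ jobs, each with $O(T)$ states, and $T$ is polynomial in $n$ and $j$. It can therefore be written down in polynomial time. The bounds which follow hold for every $m$.

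If $\alpha\geqslant6j$, Lemma 3 gives $V\geqslant v+\gamma$. If $\alpha\leqslant j/4$, Lemma 4 gives, for every policy,

$$P(Q)\leqslant pmj\left(\frac{8d-3}8+\frac18\right)=\theta\left(1-\frac1{4d}\right).$$

The choice of $\theta$ makes

$$10\theta^2d^2=\frac{\theta}{2d}\cdot\frac1{20d}.$$

Lemma 5 therefore gives

$$V\leqslant5+\frac{\theta}{2d}\left(1-\frac1{4d}+\frac1{20d}\right)=v.$$

The first assertion now follows from Lemma 1.

Since $v+\gamma<6$, we have

$$(1+\epsilon)v<v+\gamma/2<(1-\epsilon)(v+\gamma),$$

which proves (i). An algorithm as in (ii) would earn at most $v$ in one case and at least $v+\gamma/2$ in the other. By (5), a constant number of simulated runs would distinguish the cases with high probability. ■

The policy of Lemma 3 returns to only two jobs, and to each only once. The theorem therefore continues to hold if resumption is restricted in this way.

Nor does it depend on the absence of discounting. A discount factor $\beta=1-\epsilon/T$ reduces $V$ by a fraction at most $\epsilon$, and leaves a gap of at least $\gamma/2$. For discounted projects, then, separate horizons admit the exact solution (1), while a common horizon admits no approximation scheme unless P = NP.

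## 5. IDENTICAL PROJECTS, AND SELECTION

One might suspect that the difficulty comes from the variety of the jobs on offer. It is present even when the projects are initially indistinguishable.

*Theorem 2.* Suppose that all $N$ projects are copies of one Markov chain, started in the same state. Even if time polynomial in $N$ and $T$ is allowed, it is NP-hard to distinguish the case $V\leqslant v+\gamma/4$ from the case $V\geqslant v+3\gamma/4$.

*Proof.* Let $q=n+\ell+1$ be the number of kinds of job, and put

$$\eta=\gamma/160,\qquad m=\lceil q/\eta^3\rceil,\qquad N=qm.$$

Use this $m$ in Section 3, and let $V_0$ be the value of the resulting instance. Keeping the laws of the jobs and the deadline fixed, let $V(\mathbf m)$ be the value when there are $m_k$ jobs of kind $k$.

We first observe that

$$V(\mathbf m')\geqslant(1-\eta)V(\mathbf m)\qquad\text{if } m'_k\geqslant(1-\eta)m_k\text{ for all }k. \tag{14}$$

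To see this, follow an optimal policy for $\mathbf m$. Represent a uniformly chosen set of $\min(m_k,m'_k)$ of its jobs of kind $k$ by real jobs, and simulate the others privately. The course of the run is independent of the sets chosen, and each job is real with probability at least $1-\eta$. This proves (14).

Now define a chain whose first step selects one of the $q$ kinds uniformly, and reveals it. Thereafter the chain behaves as a job of that kind, except that each step is replaced by a block of $N+1$ steps. Any transition or payment of the job occurs at the end of the block. Take $N$ copies of this chain, with deadline $(N+1)T+N$. The instance has polynomial size.

Let $\mathbf m$ be the random vector of numbers of each kind. The value of the new instance is $E\{V(\mathbf m)\}$. It is at least this, because one can reveal all the kinds in $N$ steps and still have time for $T$ blocks. It is at most this, because even with the kinds known in advance no more than $T$ blocks can be completed, and an incomplete block yields neither reward nor information.

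Each $m_k$ has mean $m$ and variance at most $m$. Outside an event of probability at most $q/(\eta^2m)\leqslant\eta$, we therefore have $|m_k-m|\leqslant\eta m$ for all $k$. When this holds, (14) applies in both directions, and with (5) gives $|V(\mathbf m)-V_0|\leqslant20\eta$. Hence

$$|E\{V(\mathbf m)\}-V_0|\leqslant40\eta=\gamma/4.$$

The bounds on $V_0$ in the proof of Theorem 1 complete the argument. ■

We turn to two other criteria. In the *search problem* some states are designated as successes, and one maximizes the probability that at least one project reaches a success within $T$ steps.

In the *selection problem* there are no running rewards. Each state $x_i$ carries a posterior mean $z_i(x_i)\in[0,1]$, which forms a martingale as project $i$ is operated. After $T$ observations one selects a project, and so receives $\max_i z_i(x_i)$.

*Theorem 3.* There is an absolute constant $\epsilon'>0$ such that it is NP-hard to estimate the optimal value of the search problem, or of the selection problem, to within $\epsilon'$. This is so even for identical projects with a common initial state.

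For selection it remains so when each project is a population yielding independent, identically distributed observations given an unknown parameter. In this version the parameters are independent, and have a common prior which is specified by a generating procedure and may have exponentially large support.

*Proof.* Start from the instances of Theorem 2, whose gap is $g=\gamma/2$, and put $\delta=g/400$. Replace each payment $r$ by a transition to a success with probability $\delta r$. Let $W$ be the maximal probability of at least one success.

The new transitions are independent lotteries held when jobs finish, so observing them amounts only to randomizing the policy. The expected number of successes is therefore at most $\delta V$. On the other hand, if one follows an optimal policy for $V$, the conditional probability of a success is at least

$$1-\exp(-\delta Y)\geqslant\delta Y-200\delta^2,$$

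by (5). Thus

$$\delta(V-g/2)\leqslant W\leqslant\delta V, \tag{15}$$

and the search problem has a gap of $\delta g/2$.

For selection, let $z=\frac12$ until a job finishes. A job which would have paid $r$ then moves to an absorbing state. This has $z=1$ with probability $\delta r$, $z=0$ with probability $\delta r$, and $z=\frac12$ otherwise. The martingale condition holds.

If we count $z=1$ as a success, the argument for (15) is unchanged. At most nine jobs can make a positive payment by the deadline, and $N>9$, so some project always has $z=\frac12$. The optimal value is therefore $(1+W)/2$, and the gap is $\delta g/4$.

It remains to realize these chains by random sampling. We use the secret-sharing scheme of Shamir (1979). Write $T$ now for the deadline of the selection problem. Choose a prime field $\mathbb F$ of polynomial size, large enough to label the states and to satisfy

$$T^2/(|\mathbb F|-1)\leqslant\delta g/8.$$

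The parameter of a population consists of a path $x(1),\ldots,x(T)$ of the chain, together with polynomials $f_1,\ldots,f_T$ over $\mathbb F$. Here $f_t$ has degree less than $t$ and constant term $x(t)$, and its other coefficients are independent and uniform. The quality of the population is $z(x(T))$. An observation is

$$(u,f_1(u),\ldots,f_T(u)),$$

with $u$ uniform on the non-zero elements of $\mathbb F$. Given the parameter, the observations are independent and identically distributed.

Observations at $s$ distinct points determine $f_1,\ldots,f_s$, and hence $x(1),\ldots,x(s)$. The observed values of $f_t$ for $t>s$ are uniform and independent of the path. So each observation at a new point reveals the next state of the chain, together with noise which the observer could have generated unaided. The posterior mean of the quality is $z(x(s))$.

An observation at a repeated point merely wastes a step. Under any policy the probability of a repetition is at most $T^2/(|\mathbb F|-1)$. The value of the sampling problem thus lies at most $\delta g/8$ below that of the Markov problem, and does not exceed it. A gap of $\delta g/8$ remains, and we may take $\epsilon'=\delta g/20$ throughout. ■

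These results have three limitations. The constants are very small, and are far from matching the known approximation factors. The lengths of the jobs are finely adjusted to the deadline, so nothing is proved about algorithms which may exceed it by a fixed fraction. Finally, the running rewards of Theorems 1 and 2 are not martingales. Whether there is an approximation scheme for the classical Bayesian problem, in which the posterior mean is earned at every step up to the deadline, is a question I have not settled.
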